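# Choosing the Spanning Tree for Extended Message Passing: Factor 2 for Vector Nodes and 3/2 + ε for Scalar Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The extended message passing algorithm of Plarre and Kumar performs exact inference in a loopy Gaussian graphical model by passing messages on a spanning tree and then solving a subsystem on the endpoints of the remaining edges. We ask how well the tree can be chosen. For any connected graph whose nodes carry vectors of arbitrary dimensions, we give a deterministic polynomial time algorithm that makes the order of the subsystem at most twice the smallest possible. Any constant below 2 would yield a constant below 2 for vertex cover. For scalar nodes we obtain the factor $3/2+\varepsilon$ for every fixed $\varepsilon>0$. This improves the factor $2+\varepsilon$ of Khuller, Bhatia and Pless for the equivalent vertex feedback edge set problem.

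*Key words:* Graphical models, message passing, spanning trees, vertex feedback edge set, approximation algorithms

## 1 Introduction

Inference in a Gaussian graphical model is a problem of linear algebra. On a tree, message passing solves it exactly. On a graph with cycles, exact methods pay for the cycles, and the price depends on a combinatorial choice made before any message is sent.

In the algorithm of Plarre and Kumar [16], that choice is a spanning tree $T$. The endpoints of the edges outside $T$ are called *special*. Their number $L$ determines the length of the messages and the order of a subsystem that must be solved directly. Plarre and Kumar use a shortest path tree, and show by an example that the choice of tree affects $L$. They also note that their method extends to vector variables, in which case $L$ becomes the total dimension of the special nodes. It is then natural to ask how close to its minimum this total dimension can be brought in polynomial time.

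For scalar nodes the same graph problem arose in the placement of pressure meters in fluid networks. Khuller, Bhatia and Pless [12] proved it MAX SNP-hard, gave a $(2+\varepsilon)$-approximation by local search, and gave an approximation scheme for planar graphs. Parameterized algorithms appear in [10], and the complementary maximization problem is studied in [5]. On cubic graphs the minimum of $L$ is the connected domination number plus two [1], so the factor $4/3$ of [6] applies there. For general graphs we know of no improvement on $2+\varepsilon$, and of no earlier constant factor when the nodes have unequal weights.

A related inference method, feedback message passing [14], uses a feedback vertex set, for which weighted 2-approximations are known [2,4,7]. These do not answer our question. A feedback vertex set needs one node of every cycle, whereas the special nodes must include two *consecutive* nodes of every cycle. In $K_{2,n}$ with $n\ge2$, one feedback node suffices, but every spanning tree has at least $n$ special nodes.

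We show that the factor 2 can be achieved for arbitrary dimensions (Theorem 1), and the factor $3/2+\varepsilon$ for scalar nodes (Theorem 2). For arbitrary dimensions, a smaller constant would give a constant below 2 for vertex cover (Theorem 3). That is NP-hard under the Unique Games Conjecture [11], and without that assumption according to the recent preprint [15].

The first algorithm uses the local ratio method [3], with weights that extend those used for feedback vertex sets in [2,7]. Here, however, a minimal solution can exceed twice the lower bound. We show that the excess is confined to clusters of at most eight nodes, and that solving some of these clusters again, with the actual costs, recovers all of it. The second algorithm is a local search in which a node of degree $d$ has value $1/(d-1)$. Its analysis uses basis exchanges, in the manner of [13].

Sections 2 and 3 describe the setting and some reductions. Section 4 reviews the local ratio method and applies it to short cycles. Section 5 introduces the main weights, Section 6 studies minimal solutions, and Section 7 repairs the clusters. Section 8 gives the complete algorithm. Section 9, which is independent of Sections 3–8, treats scalar nodes. Section 10 contains the hardness result, and Section 11 some final remarks.

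## 2 The setting

Let $G$ be a simple connected graph on $N$ nodes, where node $v$ carries a vector of dimension $w(v)$. The posterior mean solves $\Lambda\hat x=b$, and the block structure of $\Lambda$ respects $G$. For a spanning tree $T$, write $\Lambda=\Lambda_T+EDE^{\top}$, where $\Lambda_T$ respects $T$ and $E^\top$ selects the coordinates of the special nodes. When $\Lambda_T$ is nonsingular, these coordinates satisfy

$$
(I+E^\top\Lambda_T^{-1}ED)\,E^\top\hat x=E^\top\Lambda_T^{-1}b .
$$

Up to scaling, this is the subsystem of [16]. Its order is

$$
L(T)=\sum_{v\text{ special}}w(v).
$$

Let $L^*=\min_T L(T)$. From now on only the graph and $w$ matter, and $w$ may take any nonnegative rational values.

Suppose that deleting the edges with both ends in a node set $S$ leaves a forest. Any spanning tree containing this forest has all its special nodes in $S$. Conversely, the special nodes of any spanning tree form such a set. Hence $L^*$ is the least value of $w(S)$ over these sets.

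To eliminate nodes of degree two we need a slightly more general problem, with the following conventions.

1. An *instance* is a multigraph $H$ whose edges are *plain* or *priced*. Self-loops are priced, and add two to the degree $d(v)$. A priced edge $e$ has one or more *options* $(e,R)$, where the requirement $R$ is empty or consists of one end of $e$.
2. Nodes and options are called *items*. Each item has a cost $w\ge0$. A *selection* is a set of items, always understood to include the options of cost zero.
3. A selection $X$ *cuts* a plain edge if it contains both ends. It cuts a priced edge $e$ if it contains an option $(e,R)$ with $R\subseteq X$.
4. A selection is *feasible* if the uncut edges form a forest. It is *minimal* if it is feasible and ceases to be so when any node, or any option of positive cost, is removed. The least cost of a feasible selection is $\operatorname{opt}(H,w)$.
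5. A node $v$ *owns* $e$ if $(e,\{v\})$ is an option of cost zero. It is *idle* on an incident edge $e$ if $e$ is priced and $v$ does not own it. A priced edge with two owners is *shared*, and one with no owner is *unowned*.

The original problem is the instance in which every edge is plain. For a node set $U$, a feasible selection restricts to feasible selections of the induced instances $H[U]$ and $H-U$. Therefore

$$
\operatorname{opt}(H,w)\ge \operatorname{opt}(H[U],w)+\operatorname{opt}(H-U,w). \tag{1}
$$

## 3 Reductions

We use three reductions. Whenever an edge receives two options with the same requirement, only the cheaper is kept.

**R1.** Solve different connected components separately. Delete any node of degree at most one. Delete any edge $e$ with an option $(e,\emptyset)$ of cost zero.

**R2.** Let $v$ have cost zero, and be an end of a plain edge or be required by an option. Put $v$ in the output. Turn each plain edge $e=vu$ into a priced edge with the single option $(e,\{u\})$, of cost zero. Turn each option $(e,\{v\})$ into $(e,\emptyset)$, at the same cost.

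**R3.** Let $v$ have degree two, with edges $uv$ and $vu'$ that are not self-loops. Here $u=u'$ is allowed. Replace $v$ and these edges by one priced edge $uu'$. Each way of cutting an old edge requires at most one of $u,u'$, and gives an option of the new edge with that requirement. Its cost is that of the old option used, if any, plus $w(v)$ if $v$ was required.

Each reduction preserves the optimum, and a feasible selection of the new instance lifts to the old one at no extra cost. For R2 this holds because $v$ can be selected for free. For R3 it holds because a cycle contains both old edges or neither, so it is never necessary to cut both.

## 4 Review of the local ratio method

Let $a\ge0$ be weights on the items, vanishing on items of cost zero. Suppose that $a(Y)\ge\beta>0$ for every feasible $Y$. Put

$$
\lambda=\min_{z:\,a(z)>0}\frac{w(z)}{a(z)},\qquad w'=w-\lambda a .
$$

Then $w'\ge0$, at least one more item has cost zero, and $\operatorname{opt}(H,w)\ge\operatorname{opt}(H,w')+\lambda\beta$.

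Take a feasible selection whose cost under $w'$ is at most $2\operatorname{opt}(H,w')$, and prune it to a minimal selection $X$ of $(H,w)$. Since $w(X)=w'(X)+\lambda a(X)$, we have

$$
w(X)\le 2\operatorname{opt}(H,w)+\lambda\,\bigl(a(X)-2\beta\bigr). \tag{2}
$$

Thus the factor 2 is preserved whenever $a(X)\le2\beta$.

We first apply this to certain *short cycles*, assuming that R1–R3 do not apply. For a priced edge $e$, let $Q(e)$ consist of its owners and its options of positive cost. For a plain edge, let $Q(e)$ consist of one of its ends. All these items have positive cost, and a selection that cuts $e$ meets $Q(e)$.

A minimal selection contains at most one positive-cost option of $e$, and none if it contains an owner. So it has at most two items in $Q(e)$, and at most one unless $e$ is shared. The short cycles, each with a set $Q$ of items, are as follows.

- A self-loop $e$. Take $Q=Q(e)$.
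- Parallel edges $e,f$, neither of them shared. Take $Q=Q(e)\cup Q(f)$.
- A shared edge $e=uv$ with a parallel edge $f$ that is plain or owned by $u$. Take $Q=Q(e)\cup Q(f)$. A minimal selection containing $u$ meets $Q$ only in $\{u,v\}$. One not containing $u$ has at most one item of $Q(e)$ and one positive-cost option of $f$.
- A triangle with plain edges $iu,iv$ and third edge $e=uv$. Take $Q=Q(e)$ if $e$ is shared, and $Q=\{i\}\cup Q(e)$ otherwise.

In each case, every feasible selection meets $Q$, and every minimal selection has at most two items in $Q$. With $a$ the indicator of $Q$ and $\beta=1$, (2) preserves the factor 2.

We call a nonempty instance *reduced* if R1–R3 do not apply and it has no short cycle. A reduced instance is connected, has no self-loops, and has minimum degree at least three. Of any two parallel edges, one is unowned and the other shared. No triangle has two plain edges.

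## 5 The weights

Let $H$ be reduced, and let $\mu=|E(H)|-|V(H)|+1$. For an edge $e$ at a node $v$, define

$$
t(v,e)=\begin{cases}2&\text{if $v$ owns $e$},\\ 1&\text{if $e$ is plain},\\ 0&\text{if $v$ is idle on $e$},\end{cases}
\qquad \gamma(v)=\min_{e\ni v}t(v,e).
$$

The weight of a node is

$$
a(v)=\sum_{e\ni v}t(v,e)-\gamma(v).
$$

Options of cost zero have weight zero. Options of positive cost have weight 2, with one exception: $(e,\{v\})$ has weight 1 if $e$ is the only edge on which $v$ is idle. We call this the *discounted* option of $v$. By R2, a node of cost zero is idle on all its edges, so its weight is zero.

To bound these weights from below, let $Y$ be feasible, and extend its uncut forest to a spanning tree. Each of the $\mu$ edges outside the tree is cut. We choose one reason why it is cut, and charge two units to items of $Y$:

- A plain edge charges one unit to each end.
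- An edge cut by an owner charges two units to that owner.
- An edge cut by an option of positive cost charges that option its weight. If this is the discounted option of $v$, the remaining unit is charged to $v$.

Every node $v\in Y$ has a tree edge $g$, which makes no charge. If the discounted option of $v$ is not charged, then $v$ receives at most $\sum_e t(v,e)-t(v,g)\le a(v)$. If it is charged, then $v$ is not idle on $g$, so $t(v,g)\ge1$. In that case $v$ receives at most $\sum_e t(v,e)$, which equals $a(v)$ because $\gamma(v)=0$. Hence

$$
a(Y)\ge2\mu\qquad\text{for every feasible }Y. \tag{3}
$$

## 6 Structure of minimal selections

In this section $H$ is reduced and $X$ is a minimal selection. We determine by how much $a(X)$ can exceed $4\mu$.

Let $S$ be the set of nodes in $X$, and let $F$ be the forest of uncut edges, on all the nodes of $H$. A *component* will mean a component of $F$. An edge is *internal* if its ends lie in one component, and *external* otherwise.

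### 6.1 Witnesses

A cut edge is of exactly one of four kinds:

- plain, with both ends in $S$;
- *singly owned*, with exactly one owner in $S$;
- *paid*, meaning that $X$ contains a positive-cost option of it;
- *double*, with two owners in $S$.

By minimality, a paid edge has no owner in $S$, has exactly one positive-cost option in $X$, and is internal. Moreover, $X$ contains no positive-cost option of an uncut edge. We call edges of the first three kinds *active*.

Removing $v\in S$ from $X$ uncuts a set $D(v)$ of active edges. These are the plain cut edges at $v$, the singly owned edges that $v$ owns, and the paid edges whose option requires $v$. By minimality, $F\cup D(v)$ contains a cycle. We choose a set $W(v)\subseteq D(v)$ of *witnesses* by the first applicable rule:

1. One paid edge of $D(v)$.
2. One internal edge of $D(v)$.
3. Two external edges of $D(v)$ that lead to the same component.

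If the first two rules do not apply, the cycle supplies the pair for the third. We record three facts.

**(W1)** An external witness leads to a component with at least two nodes. Indeed, neither edge of the pair is unowned, so the two are not parallel.

**(W2)** An edge that is a witness for both its ends is plain.

**(W3)** An edge of $F$ between two nodes of $S$ is unowned. Any edge parallel to it is therefore double, and is not a witness.

### 6.2 An exact count

For $v\in S$, let $j(v)$ be the number of edges outside $W(v)$ on which $v$ is idle. Let $\eta(v)$ be 1 if $X$ contains the discounted option of $v$, and 0 otherwise. Put

$$
\iota(v)=j(v)+\gamma(v)+\eta(v).
$$

Then $\iota(v)\ge1$. For if $\gamma(v)=j(v)=0$, then $v$ is idle only on its paid witness, whose option is discounted. Define

$$
\rho(v)=\begin{cases}d(v)-2&\text{if }v\notin S,\\ |W(v)|+\iota(v)-2&\text{if }v\in S.\end{cases}
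$$

Thus $\rho(v)\ge1$ outside $S$, and $\rho(v)\ge|W(v)|-1\ge0$ in $S$.

Finally, give $v\in S$ one *token* for each active edge at $v$ that is outside $W(v)$ and on which $v$ is not idle. Let $s(v)$ be the number of its tokens, with $s(v)=0$ outside $S$.

Let $C$ be the set of cut edges, and let $\alpha(v)$ be the number of active edges at $v$. Ignoring $\gamma$ and the discounts, an active edge contributes 2 to $a(X)$ and a double edge contributes 4. An uncut edge at $v\in S$ contributes 1 if it is plain. Otherwise $v$ is idle on it, and it contributes nothing. With $p(v)$ the number of uncut plain edges at $v$, we obtain

$$
4|C|-a(X)=\sum_v\alpha(v)+\sum_{v\in S}\bigl(\gamma(v)+\eta(v)-p(v)\bigr).
$$

For $v\notin S$ we have $\alpha(v)=d(v)-d_F(v)$. A node $v\in S$ is idle on exactly $d_F(v)-p(v)$ uncut edges, so

$$
\alpha(v)=|W(v)|+j(v)-d_F(v)+p(v)+s(v).
$$

In both cases the total contribution of $v$ is $\rho(v)+s(v)+2-d_F(v)$. If there are $c$ components, then $\sum_v(2-d_F(v))=2c$ and $|C|=\mu+c-1$. Writing $\rho(K)$ and $s(K)$ for sums over a component $K$, we find

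$$
a(X)=4\mu-4+\sum_K\bigl(2-\rho(K)-s(K)\bigr). \tag{4}
$$

Moving tokens between components does not change this sum. We call $\rho(K)$ plus the number of tokens that $K$ holds its *score*, and try to bring every score up to 2.

### 6.3 Components with one node

Let $K=\{v\}$. Then $\rho(v)\ge1$, since $|W(v)|=2$ if $v\in S$. In the following cases $v$ *claims* one incident edge.

**(a)** If $v\notin S$, it claims any edge.

**(b)** If $v\in S$ is idle on some edge, it claims such an edge.

**(c)** If $v\in S$ is idle on no edge, has a plain edge, and has all its plain edges in $W(v)$, it claims a plain edge.

Let $e=vu$ be the claimed edge. It is cut and external, hence not paid. In cases (a) and (b) it is therefore singly owned by $u\in S$. In case (c) it is plain, with $u\in S$. By (W1), $e\notin W(u)$. So $u$ has a token for $e$, and we move this token to $v$. No other node can claim it, and the score of $v$ is now at least 2.

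Suppose that $v$ makes no claim. Either it owns all its edges, and then $\rho(v)=2$, or it has a plain edge outside $W(v)$. In the second case it keeps its token for that edge, because by (W1) a claim of type (c) never leads to a one-node component. Thus every one-node component has score at least 2.

### 6.4 Larger components

Let $|K|\ge2$. If $K$ has two nodes outside $S$, then $\rho(K)\ge2$.

Suppose that $K\subseteq S$. By (W3), $\iota(v)\ge d_F(v)$ for every $v\in K$, so

$$
\rho(K)\ge\sum_{v\in K}|W(v)|-2 .
$$

This is at least 2 if $|K|\ge4$. Also by (W3), a node adjacent in $F$ to all the other nodes of $K$ has no internal witness, and so has two witnesses. This gives $\rho(K)\ge2$ for $|K|=2$ and $|K|=3$ as well.

There remains the case of exactly one node $i\in K\setminus S$, where $\rho(K)\ge1$. Call $K$ *deficient* if its score after the claims is 1. For a deficient $K$ we have $d(i)=3$, and every $v\in K\cap S$ has $\iota(v)=1$ and a single, internal, witness. All tokens of $K$ have been claimed. In particular, no internal edge of $K$ had a token.

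Root the tree $K$ at $i$, and call a child of $i$ a *plain child* if its tree edge to $i$ is plain. Every other node of $K\cap S$ is idle on the edge to its parent. By (W3) and $\iota=1$, such a node has no child, and a plain child has at most one. Hence $|K|\le7$.

Let $v$ be a plain child, with witness $e=vu$. We have $u\ne i$, since a plain edge has no parallel edge. Nor is $u$ a plain child, since no triangle has two plain edges. So $u$ is idle on the edge to its parent. If $e$ were priced, $u$ would also be idle on $e$, and (W2) would give $\iota(u)\ge2$. Thus $e$ is plain, and the triangle condition forces $u$ to be a grandchild of $i$. Since $u$ had no token for $e$, we have $W(u)=\{e\}$.

Distinct plain children therefore give distinct grandchildren. Since only plain children can have a child, and each has at most one, every plain child has a child. Consequently:

**(D1)** Every node of $K\cap S$ is idle on an edge of $F$. It has $\gamma=0$, and is idle on no edge leaving $K$.

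If only one edge at $i$ were internal, $K$ would consist of $i$, a child $v$, and possibly a child $u$ of $v$. The witness of $v$ could not lead to $i$, and by (W3) it could not lead to $u$. So at least two edges at $i$ are internal, and since $d(i)=3$:

**(D2)** At most one edge at $i$ leaves $K$.

Such an edge is cut, and is neither plain nor paid. Its outer end therefore lies in $S$ and owns it.

### 6.5 Bad clusters

Let $K$ be deficient. By (D1), an edge leaving $K$ at a node of $S$ is either double, or gave that node a token and has been claimed. If none of these claims is of type (c), we call $U=K$ a *bad cluster*.

Suppose instead that a node $v$ claims an edge into $K$ by rule (c). Its second witness is active and also ends in $K$. It cannot end in $K\cap S$, since $v$ would then have claimed it too. So it is the edge of (D2), and $v$ is unique.

If $v$ has kept one of its own tokens, its score is at least 3, which compensates for $K$ in (4). The node $v$ serves only one such $K$. Otherwise we call $U=K\cup\{v\}$ a bad cluster. In that case $v$ owns all its edges outside $W(v)$, and each of them is double or has been claimed.

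The bad clusters are disjoint unions of components, with at most eight nodes each. Every edge leaving a bad cluster $U$ is of one of three types:

**(E1)** It is double.

**(E2)** Its inner end lies in $S$ and owns it, and its outer end has claimed it by rule (a) or (b).

**(E3)** Its inner end is $i\notin S$, and its outer end lies in $S$ and owns it. There is at most one such edge.

Let $X_U$ be the restriction of $X$ to $H[U]$, and let $\delta_U$ be the number of double edges leaving $U$. Each of these edges contributes 2 to $a(X_U)$. So does an internal witness of $K$, since by (D1) its option, if it is paid, is not discounted. The terms $\gamma$ vanish on $K\cap S$. For an added node $v$, the term $\gamma(v)=1$ is offset by its plain edge. Together with (4), this proves the following.

**Lemma 1.** *If a minimal selection $X$ of a reduced instance has $q$ bad clusters, then $a(X)\le4\mu-4+q$. Each bad cluster satisfies $a(X_U)\ge2\delta_U+2$.*

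**Example.** The term $q$ cannot be dropped. Take nodes $i,v_1,v_2,v_3,u_1,u_2,u_3$, with plain edges $iv_k$ and $v_ku_{k+1}$ and unowned edges $v_ku_k$, the indices being taken modulo 3. Place one copy at each of the $g$ vertices of a simple connected cubic graph, and join the $u$ nodes in pairs by shared edges along that graph. Selecting all the $v$ and $u$ nodes is minimal and has weight $15g$, while $4\mu-4=14g$.

## 7 Repair of the bad clusters

Call a node set $U$ with $1\le|U|\le8$ *detachable* if $H[U]$ has a feasible selection $Z$ such that

- $w(Z)\le2\operatorname{opt}(H[U],w)$, and
- all but at most one of the edges leaving $U$ have an owner in $Z$.

Adding $Z$ to a feasible selection of $H-U$ gives a feasible selection of $H$, since a single uncut edge leaving $U$ lies on no uncut cycle. By (1), this preserves the factor 2.

Now let $H$ be reduced and have no detachable set. Obtain $X$ as in Section 4, using the weights of Section 5 and $\beta=2\mu$. By (2), (3) and Lemma 1,

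$$
w(X)\le2\operatorname{opt}(H,w)+\lambda q. \tag{5}
$$

For a bad cluster $U$, the selection $X_U$ is feasible for $H[U]$. It contains an owner of every leaving edge of type (E1) or (E2). Since $U$ is not detachable, $w(X_U)>2\operatorname{opt}(H[U],w)$. Replacing $X_U$ by an optimal selection of $H[U]$ therefore saves more than

$$
\tfrac12w(X_U)\ge\tfrac12\lambda\,a(X_U)\ge\lambda(\delta_U+1). \tag{6}
$$

Choose a maximal family $\mathcal U$ of bad clusters, no two of which are joined by a double edge, and make this replacement in each of them. Every other bad cluster is joined by a double edge to a chosen one, so

$$
q\le\sum_{U\in\mathcal U}(\delta_U+1).
$$

By (5) and (6), the new selection costs at most $2\operatorname{opt}(H,w)$.

It remains to check feasibility. A node that claims by rule (a) or (b) belongs to no bad cluster. Hence an edge between two chosen clusters cannot have type (E2) for either. It cannot have type (E1), by the choice of $\mathcal U$. Nor can it have type (E3) for both, since that type has its inner end outside $S$ and its outer end in $S$. So no edge joins two chosen clusters.

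Edges of types (E1) and (E3) leaving a chosen cluster thus remain cut by their outer owners. An edge of type (E2) may become uncut. Its outer end was isolated in $F$ and claimed only this edge, so that end now has exactly one uncut edge. The new uncut graph consists of the untouched components of $F$, a forest in each chosen cluster, and some pendant edges. It is a forest.

## 8 The complete algorithm for nodes of arbitrary dimension

We collect the steps as a recursive procedure.

**Begin Select**$(H,w)$

1. If $H$ has no nodes, return the empty selection.
2. If one of R1–R3 applies, apply it, call Select on the result, and return the lifted selection.
3. If $H$ has a short cycle, let $a$ be the indicator of its set $Q$. Prune Select$(H,w-\lambda a)$ to a minimal selection and return it.
4. If some $U$ is detachable, with selection $Z$, return $Z\cup{}$Select$(H-U,w)$.
5. Otherwise let $a$ be the weights of Section 5. Prune Select$(H,w-\lambda a)$ to a minimal selection. Find its bad clusters, repair them as in Section 7, and return the result.

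**End Select**

Let $G$ have $M$ edges. Reductions R1 and R3 and Step 4 shrink or split the graph, and R2 applies at most once to each node. So these events occur $O(N+M)$ times. Between them, Steps 3 and 5 occur at most once per item, since each makes another cost zero. The number of calls is therefore polynomial.

Step 4 examines $O(N^8)$ sets. Each induces a bounded number of items, because at that point no three edges are parallel. Pruning and repair also take polynomial time. Since the weights $a$ are integers of size $O(M)$, each subtraction multiplies a common denominator of the costs by $O(M)$, and all numbers keep polynomial length.

By induction on the recursion, Sections 3, 4 and 7 show that Select returns a feasible selection of cost at most $2\operatorname{opt}(H,w)$. We run it on $G$ with all edges plain, and extend the uncut forest to a spanning tree. This proves our first result.

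**Theorem 1.** *Given a connected graph with nonnegative rational node weights, a spanning tree $T$ with $L(T)\le2L^*$ can be found in deterministic polynomial time.*

## 9 Scalar nodes

In this section $w(v)=1$ for every node. We may assume that $G$ has a cycle.

### 9.1 Stage 1: Shortening the paths

Repeatedly delete nodes of degree one, which are never special. If only a cycle remains, every spanning tree is optimal. Otherwise, shorten each maximal run of more than two nodes of degree two to exactly two nodes. The graph stays simple.

A spanning tree omits at most one edge of the path through such a run: the first, the last, or an inner one. The original path and the shortened path both offer these three choices, at the same costs. So $L^*$ is unchanged, and trees lift back without loss. From now on $G$ and $N$ refer to the shortened graph.

For a node set $I$, let $\partial I$ be the set of edges with at least one end in $I$. Call $I$ *admissible* if $\partial I$ is a forest. A spanning tree containing $\partial I$ has at most $N-|I|$ special nodes.

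Let $T^*$ be an optimal tree, and let $I^*$ be its set of nonspecial nodes. Then $\partial I^*\subseteq T^*$ and $N=|I^*|+L^*$. Since $I^*$ induces a forest,

$$
\sum_{v\in I^*}(d(v)-1)\le|\partial I^*|\le N-1,
$$

and hence

$$
\sum_{v\in I^*}(d(v)-2)\le L^*. \tag{7}
$$

In particular, at most $L^*$ nodes of $I^*$ have degree three or more. Suppressing the other nodes of $I^*$ in $T^*$ leaves a tree on at most $2L^*$ nodes, each of whose edges hides at most two suppressed nodes. Therefore

$$
|I^*|\le5L^*. \tag{8}
$$

### 9.2 Stage 2: Local search

Fix an integer $k\ge1$. We consider only admissible sets of nodes of degree two or three, and give such a set the value

$$
\Phi(I)=\sum_{v\in I}\frac1{d(v)-1}.
$$

Start from the empty set. As long as a set of larger value can be reached by adding at most $k$ nodes and removing at most $6k$, move to it. Each move gains at least $1/2$, so the search takes time $N^{O(k)}$. Let $I$ be the final set, and output a spanning tree $T\supseteq\partial I$.

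### 9.3 Comparison with an optimal tree

We use a known exchange property; see [9,13]. *If $A_1,\dots,A_m$ are disjoint subsets of $T^*\setminus T$, there are disjoint subsets $B_1,\dots,B_m$ of $T\setminus T^*$, with $|B_h|=|A_h|$, such that every $(T\setminus B_h)\cup A_h$ is a spanning tree.*

We include the argument. By adding one more set, assume that the $A_h$ partition $T^*\setminus T$. Put $B=T\setminus T^*$, and let $r$ be the rank function of the cycle matroid with $T\cap T^*$ contracted. The sets $Z\subseteq B$ for which $(B\setminus Z)\cup A_h$ is spanning are the independent sets of a matroid, with rank function

$$
r_h(Z)=r\bigl((B\setminus Z)\cup A_h\bigr)-r(B\setminus Z).
$$

Submodularity gives $\sum_h r_h(Z)\ge|Z|$ for all $Z$. By the matroid partition theorem [8], this is the condition for $B$ to split into sets $B_h$ independent in the respective matroids. Each has $|B_h|\le r_h(B)=|A_h|$, and the totals agree, so equality holds.

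Now consider the forest induced by the nodes of $I^*$ of degree at most three. Root its trees, and repeatedly delete a deepest node whose subtree has more than $k$ nodes. After at most $|I^*|/k$ deletions we have a set $J$ whose components $J_1,\dots,J_m$ have at most $k$ nodes each.

The sets $\partial J_h$ are disjoint subsets of $T^*$, with at most $3k$ edges each. Apply the exchange property to $A_h=\partial J_h\setminus T$, and let $R_h$ be the set of nodes of $I$ incident to $B_h$. Then $|R_h|\le6k$. Also $R_h\cap J=\emptyset$, since all edges at $J$ lie in $T^*$.

Every edge at a node of $(I\setminus R_h)\cup J_h$ lies in the tree $(T\setminus B_h)\cup A_h$. This set is therefore admissible, and is one move away from $I$. Since the search has stopped,

$$
\Phi(J_h\setminus I)\le\Phi(R_h).
$$

The sets $B_h$ are disjoint and avoid $T^*$, while every node has an edge in $T^*$. So a node $v$ belongs to at most $d(v)-1$ of the sets $R_h$. Summing over $h$ gives $\Phi(J\setminus I)\le|I\setminus J|$, and hence

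$$
\Phi(J)\le|I|.
$$

For $v\in J$ we have $1-1/(d(v)-1)=(d(v)-2)/2$. For a node of degree at least four we have $1\le(d(v)-2)/2$. Using (7) and (8),

$$
L(T)\le L^*+|I^*|-\Phi(J)\le L^*+\frac12\sum_{v\in I^*}(d(v)-2)+\frac{|I^*|}{k}\le\Bigl(\frac32+\frac5k\Bigr)L^* .
$$

Taking $k=\lceil5/\varepsilon\rceil$ gives our second result.

**Theorem 2.** *For $0<\varepsilon\le1$ and any connected graph on $N$ scalar nodes, a spanning tree with at most $(3/2+\varepsilon)L^*$ special nodes can be found in deterministic time $N^{O(1/\varepsilon)}$.*

## 10 Complexity of the problem

We now show that the improvement for scalar nodes is unlikely to extend to arbitrary dimensions. Let $G_0$ be a connected graph with $m\ge1$ edges and minimum vertex cover size $\tau$. Replace each edge $uv$ by two paths of length two from $u$ to $v$. Give the $2m$ new nodes dimension 1, and the old nodes dimension $P$.

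Each resulting four-cycle loses an edge in any spanning tree, so the old special nodes form a vertex cover of $G_0$. Conversely, a vertex cover together with all the new nodes contains two consecutive nodes of every cycle. Thus $L^*\le P\tau+2m$.

A tree with $L(T)\le rL^*$ therefore gives a cover of size at most $r\tau+2rm/P$. With $P=\lceil2rm/\varepsilon\rceil$, this is at most $(r+\varepsilon)\tau$. Treating the connected components of a general graph separately, we obtain the following.

**Theorem 3.** *Let $r\ge1$ and $\varepsilon>0$ be fixed. A polynomial time $r$-approximation for the choice of the tree, even for polynomially bounded positive integer dimensions, gives a polynomial time $(r+\varepsilon)$-approximation for vertex cover.*

Approximating vertex cover within any constant below 2 is NP-hard under the Unique Games Conjecture [11], and the preprint [15] states this without the conjecture. Given this hardness, the constant in Theorem 1 cannot be lowered unless P = NP.

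## 11 Concluding remarks

The order of the subsystem in extended message passing can be brought within a factor 2 of its minimum on every connected graph, whatever the dimensions of the nodes, and within $3/2+\varepsilon$ for scalar nodes. The choice depends only on the graph and the dimensions, so it is made once for all observations. The same algorithms apply to the meter placement problem of [12], where Theorem 1 allows a different installation cost at each node.

Both algorithms are centralized, and we have not tried to make their running times practical. They compare spanning trees by $L(T)$ alone, and do not compare extended message passing with other exact methods. For scalar nodes the best achievable factor remains open. It is bounded away from 1 unless P = NP [12], and it would be interesting to know whether the factor $4/3$ available on cubic graphs can be reached on all graphs.
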